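\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\BM}{d_{\mathrm{BM}}}
\newcommand{\HS}{\mathrm{HS}}
\numberwithin{equation}{section}

\begin{document}
\small

\title{\bf An inverse Gluskin theorem:\\ normed spaces of nearly maximal Banach--Mazur radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
Let $X$ be a real $n$-dimensional normed space and let $R(X)\le n$ be its largest Banach--Mazur distance to another such space. We characterize the spaces for which $R(X)$ equals $n$ up to powers of $\ln n$. If $\kappa\sqrt n$ is the larger of the Gaussian average constants of $X$ and $X^*$, then
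$$c\,n\kappa^5/\ln^3(en)\le R(X)\le C\,n\kappa^{1/12},$$
where $c,C>0$ are absolute constants. With high probability the lower bound is witnessed by an isotropic log-concave random polytope space of fixed, sufficiently large aspect ratio, or by its dual. As an application, the $k$-dimensional subspaces of an infinite-dimensional Banach lattice have Banach--Mazur diameter of order $k$ if and only if the lattice has no finite cotype. We also determine the radius of every finite-dimensional Schatten class up to logarithmic factors.
\end{abstract}

\section{Introduction}

Let $X$ be a real normed space of dimension $n$. Its Banach--Mazur radius is
$$R(X):=\max\{\BM(X,Y):\dim Y=n\}.$$
Two applications of John's theorem give $R(X)\le n$, and Gluskin \cite{Gl} showed that random polytopes attain this order. Giannopoulos and Hmadi \cite{GH} extended his theorem to the spaces $X^\mu_{N,n}$ with unit ball $\conv\{\pm\xi_1,\dots,\pm\xi_N\}$. Here the $\xi_j$ are independent with a common isotropic log-concave law $\mu$ on $\R^n$, and $N$ is a suitable multiple of $n$.

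What must a space look like in order to belong to such an extremal pair? For the distance to Euclidean space, Milman and Wolfson \cite{MW} showed that extremal behaviour comes from the failure of non-trivial type. Huang and Tikhomirov \cite{HT} asked whether cotype plays the same role for
$$D_{\bf X}(k):=\sup\{\BM(E,F):E,F\subset{\bf X},\ \dim E=\dim F=k\},$$
where ${\bf X}$ is a Banach space. They showed that it does not, by proving that Gaussian polytope spaces of fixed aspect ratio have dimension-free finite cotype. Hmadi \cite{Hm} proved the same for all isotropic log-concave measures when the aspect ratio is sufficiently large.

These results leave open which invariant is responsible for Gluskin's phenomenon. We identify one that decides, for every normed space, whether its radius is nearly maximal.

\subsection{Main results}

The \emph{Gaussian average constant} $\gap(X)$ is the least $g$ such that every centered Gaussian vector $\Gamma$ in $X$ satisfies
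$$\Exp\|\Gamma\|_X\le g\,\sup_J\Exp\|J\Gamma\|_1,$$
where $J$ runs over all linear contractions from $X$ into the spaces $\ell_1^M$. Up to normalization, this is the constant in the Gaussian average property of Casazza and Nielsen \cite{CN}. It equals $1$ for subspaces of $L_1$, and $\gap(X)\le\BM(X,Y)\gap(Y)$. Since $\ell_2^n$ embeds in $L_1$, we have $1\le\gap(X)\le\sqrt n$. Put
$$\kappa(X):=\frac{\max\{\gap(X),\gap(X^*)\}}{\sqrt n}.$$

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that every $n$-dimensional normed space $X$ satisfies
$$\frac{c\,n}{\ln^3(en)}\,\kappa(X)^5\le R(X)\le C\,n\,\kappa(X)^{1/12}.$$
\end{theorem}

Thus a sequence of spaces has $R(X_n)\ge n/(\ln n)^{O(1)}$ if and only if $\kappa(X_n)\ge(\ln n)^{-O(1)}$. Likewise $R(X_n)=n^{1-o(1)}$ if and only if $\kappa(X_n)=n^{-o(1)}$. The inverse direction loses no logarithm: if $\BM(X,Y)\ge\delta n$ for some $Y$, then $X$ or $X^*$ has Gaussian average constant at least $c\delta^{12}\sqrt n$.

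The next theorem shows that a single random polytope and its polar suffice to detect a nearly maximal radius.

\begin{theorem}\label{thm:witness}
There are absolute constants $\gamma_0,C,c>0$, and for each $\gamma\ge\gamma_0$ a constant $c_\gamma>0$, for which the following holds. Let $\gamma_0n\le N\le\gamma n$, let $\mu$ be isotropic and log-concave on $\R^n$, and let $X$ be a fixed $n$-dimensional normed space. With probability at least $1-Ce^{-c\sqrt n}$ the space $Y=X^\mu_{N,n}$ satisfies
$$\BM(X,Y)\ge\frac{c_\gamma n}{\ln^3(en)}\Big(\frac{\gap(X)}{\sqrt n}\Big)^5
\quad\text{and}\quad
\max\{\BM(X,Y),\BM(X,Y^*)\}\ge\frac{c_\gamma n}{\ln^3(en)}\Big(\frac{R(X)}n\Big)^{60}.$$
\end{theorem}

In infinite dimensions we obtain the following. Its last assertion says that the question of Huang and Tikhomirov has a positive answer for lattices.

\begin{theorem}\label{thm:infinite}
For an infinite-dimensional Banach space ${\bf X}$ the following are equivalent.
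\begin{itemize}
\item[{\rm(a)}] There are $K,\alpha>0$ such that $R(E)\le K(\dim E)^{1-\alpha}$ for all finite-dimensional $E\subset{\bf X}$.
\item[{\rm(b)}] There are $K,\beta>0$ such that $\gap(E)\le K(\dim E)^{1/2-\beta}$ for all finite-dimensional $E\subset{\bf X}$.
\end{itemize}
Both hold for Banach lattices of finite cotype and for the trace class $S_1$. In particular, an infinite-dimensional Banach lattice has $D_{\bf X}(k)=\Theta(k)$ if and only if it has no finite cotype.
\end{theorem}

We also record three estimates for classical spaces. We write $S_p^m$ for the real $m\times m$ matrices with the Schatten $p$-norm.

\begin{theorem}\label{thm:classical}
There are absolute constants $c,C>0$ with the following properties.
\begin{itemize}
\item[{\rm(a)}] If $\dim X=n$ and $X$ has a $1$-unconditional basis, then $R(X)\le Cn^{24/25}$.
\item[{\rm(b)}] If $X$ is an $n$-dimensional subspace of $L_1$, then $R(X)\le Cn^{2/3}$.
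\item[{\rm(c)}] For $1\le p\le\infty$ one has $c\,m^{1+|1/p-1/2|}/\ln^2(em)\le R(S_p^m)\le m^{1+|1/p-1/2|}$.
\end{itemize}
\end{theorem}

Let us place these statements among earlier results. John's theorem gives $R(X)\le\sqrt n\,\BM(X,\ell_2^n)$, which is of no help for spaces far from Euclidean. For such spaces, the upper bounds known to us are of two kinds. Some concern a particular space, above all the cube. Bourgain and Szarek \cite{BS} proved that $R(\ell_\infty^n)=o(n)$, and a series of improvements led to the bound $Cn^{2/3}$ of Friedland, Naor and Youssef \cite{FNY}. Theorem~\ref{thm:classical}(b) is an adaptation of their argument. Other bounds restrict both spaces, as in the work of Lindenstrauss and Szankowski \cite{LS} on unconditional bases, of Bourgain and Milman \cite{BM}, and of Friedland \cite{Fr} on $\BM(X,X^*)$. The upper bound in Theorem~\ref{thm:main} applies to every $X$ and assumes nothing about the second space.

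The classical lower bounds of order $n$ use the randomness of both spaces; see \cite{MT}. In Theorem~\ref{thm:witness} one space is arbitrary and deterministic, at the cost of a logarithmic factor.

We do not expect the exponents $5$ and $1/12$ to be optimal, and we do not know whether $\kappa(X)\ge c$ implies $R(X)\ge c'n$. For general Banach spaces, Theorem~\ref{thm:infinite} gives only a necessary condition for $D_{\bf X}(k)=\Theta(k)$.

\subsection{Elements of the proof}

For the lower bound, let $A$ have columns $\xi_j$ and let $Y=X^\mu_{N,n}$. The difficult operators are those from the deterministic space $X$ into $Y$. A large value of $\gap(X)$ is certified by $O(n)$ points of $B_X$. We expand their images in the vertices $\xi_j$. Every linear relation among the points then produces a vector of $\Ker A$. As in \cite{HT,Hm}, we use that such vectors are spread out. We also need a version of this fact for matrices, which shows that the coefficients satisfy the same linear relations up to a small Hilbert--Schmidt error.

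For the upper bound we construct two non-invertible operators $T:X\to Y$ and $S:Y\to X$ with $TS=0$ and $ST=0$. Both have small norm, and together they have almost $n$ large singular values. A fixed point argument turns any such pair into mutually inverse isomorphisms.

To find the pair we split each space into a part that resembles $\ell_1$ and a part that resembles $\ell_\infty$, as measured by Gaussian means. Random rotations are efficient between parts of opposite kinds. If the dimensions do not match, we may assume by duality that there is a surplus of the first kind. On this surplus we use an operator that factors through $\ell_1^r$. This is the only step in which $\gap(X)$ appears.

Section~2 contains the background. Section~3 gives the probabilistic estimates and Section~4 the deterministic construction. The four theorems are proved in Section~5.

\section{Background}

\subsection{Notation and definitions}

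All spaces are real. Once an inner product is chosen, we identify $X$ and $X^*$ with $\R^n$. We write $|\cdot|$ for the Euclidean norm, $P_E$ for the orthogonal projection onto $E$, and $G$ for a standard Gaussian vector. The letters $c,C$ denote positive absolute constants, and $L:=\ln(en)$.

For a matrix $T$, the symbols $\|T\|$, $\|T\|_{\HS}$ and $\|T\|_{S_1}$ denote the Euclidean operator norm, the Hilbert--Schmidt norm and the trace norm. Other operator norms are written $\|T\|_{X\to Y}$. The singular values are $s_1(T)\ge s_2(T)\ge\cdots$. For $t>0$ we let $\nu_t(T)$ be the number of them that are at least $t$. This is the largest dimension of a subspace on which $|Tx|\ge t|x|$. Hence, for a product through an $m$-dimensional space,
\begin{equation}\label{eq:product}
\nu_{st}(T_1T_2)\ge\nu_s(T_1)+\nu_t(T_2)-m.
\end{equation}

For $w:\ell_2^m\to X$ put
$$\ell_X(w):=\Exp\|wG\|_X,\qquad\lambda_X(w):=\sup_J\Exp\|JwG\|_1,$$
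with $J$ as in the introduction. Thus $\gap(X)$ is the maximum of $\ell_X(w)/\lambda_X(w)$ over non-zero $n\times n$ matrices $w$. We often use the ideal property $\ell_X(wB)\le\ell_X(w)\|B\|$. In terms of the rows $u_j$ of $J$,
\begin{equation}\label{eq:pi}
\sqrt{\pi/2}\,\lambda_X(w)=\pi_1(w^\top):=\sup\Big\{\sum_j|w^\top u_j|:\ \sum_j|\langle u_j,x\rangle|\le\|x\|_X\text{ for all }x\Big\},
\end{equation}
which is the $1$-summing norm of $w^\top:X^*\to\ell_2^m$. We also set $\mathcal C_X:=\conv\{xx^\top:x\in B_X\}$.

The Gaussian width of a bounded set $\mathcal K$ is $\omega(\mathcal K):=\Exp\sup_{z\in\mathcal K}\langle G,z\rangle$. For sets of matrices we use the Hilbert--Schmidt inner product. By Sudakov's inequality, for each $s\ge1$ the set $\mathcal K$ contains a $C\omega(\mathcal K)/\sqrt s$-net with at most $e^s$ points.

Both halves of the proof use the following variant of the Auerbach and Dvoretzky--Rogers selections.

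\begin{lemma}\label{lem:select}
Let $\mathcal U$ be a compact subset of a finite-dimensional Euclidean space and let $\tau>0$. There are linearly independent $z_1,\dots,z_r\in\mathcal U$, $r\ge0$, such that every point of $\mathcal U$ is within distance $\tau$ of their span. Moreover, a matrix $Z$ whose columns are any $j$ of these vectors satisfies $\nu_{\tau\sqrt\delta}(Z)\ge(1-\delta)j$ for $0<\delta\le1$.
\end{lemma}

\begin{proof}
Maximize, over $r$ and over the vectors, $\tau^{-r}$ times the volume of the parallelepiped they generate. The empty family has value $1$. Adding a vector cannot increase this quantity, which gives the first assertion. Neither can deleting one, so each $z_i$ has distance at least $\tau$ from the span of the others. The diagonal entries of $(Z^\top Z)^{-1}$ are therefore at most $\tau^{-2}$. Thus $\sum_is_i(Z)^{-2}\le j\tau^{-2}$, which gives the second assertion.
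\end{proof}

\subsection{Isotropic log-concave estimates}

Let $A$ be the $n\times N$ matrix with independent isotropic log-concave columns $\xi_1,\dots,\xi_N$. We need two facts.

\begin{theorem}\label{thm:alpt}{\rm\cite[Corollary~1]{ALPT}.}
There is an absolute constant $\gamma_0\ge3$ such that, for $N\ge\gamma_0n$, the event
$$\Omega:=\big\{\tfrac12\sqrt N\,|\theta|\le|A^\top\theta|\le2\sqrt N\,|\theta|\ \text{ for all }\theta\in\R^n\big\}$$
has probability at least $1-Ce^{-c\sqrt n}$.
\end{theorem}

\begin{theorem}\label{thm:slicing}{\rm\cite{KL}.}
The density of an isotropic log-concave vector $\zeta$ in $\R^d$ is at most $C^d$. Consequently $\Prob\{|\zeta|\le\delta\sqrt d\}\le(C\delta)^d$ for all $\delta>0$.
\end{theorem}

The matrix $A$ is itself an isotropic log-concave vector in $\R^{nN}$. Theorem~\ref{thm:slicing} therefore applies to all of its orthogonal projections.

\subsection{Banach-space preliminaries}

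The first result is the $\ell$-position theorem of Lewis, Figiel, Tomczak-Jaegermann and Pisier.

\begin{theorem}\label{thm:ell}{\rm\cite[Chapters~2 and~3]{Pi}.}
For every $X=(\R^n,\|\cdot\|_X)$ there is a positive definite matrix $v$ with $\ell_X(v)\le C\sqrt L$ and $\ell_{X^*}(v^{-1})\le Cn\sqrt L$.
\end{theorem}

These two Gaussian means depend only on the ellipsoid $vB_2^n\subset X$, and not on the inner product used to describe it. The next result is Chevet's inequality for random rotations.

\begin{theorem}\label{thm:chevet}{\rm\cite{BG,TJ}.}
Let $X$ and $Y$ carry inner products, and let $E\subset X$ and $F\subset Y$ have dimension $p\ge1$. There is a Euclidean isometry $U$ of $E$ onto $F$ such that
$$\|UP_E\|_{X\to Y}\le\frac C{\sqrt p}\Big(\|I\|_{X\to\ell_2}\,\ell_Y(P_F)+\|I\|_{\ell_2\to Y}\,\ell_{X^*}(P_E)\Big).$$
\end{theorem}

We use the sparsification theorem of Reis and Rothvoss at a fixed accuracy.

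\begin{theorem}\label{thm:rr}{\rm\cite[Theorem~1]{RR}.}
For any $a_1,\dots,a_m\in\R^n$ there are weights $d_i\ge0$, at most $Cn$ of them non-zero, such that
$$\frac12\sum_i|\langle a_i,x\rangle|\le\sum_id_i|\langle a_i,x\rangle|\le\sum_i|\langle a_i,x\rangle|,\qquad x\in\R^n.$$
\end{theorem}

It yields a discrete form of Pietsch's domination theorem.

\begin{lemma}\label{lem:pietsch}
There is an absolute constant $C_0\ge1$ with the following property. Let $\dim X=n$ and let $w:\ell_2^n\to X$ satisfy $\lambda_X(w)\le1$. Then $w=Z\Theta^\top$ for some $n\times M$ matrices $Z,\Theta$ such that $M\le C_0n$, the columns of $Z$ lie in $B_X$, and
$$|\Theta b|\le\frac Cn\|b-P_{\Ker Z}\,b\|_1,\qquad b\in\R^M.$$
In particular $\|\Theta\|\le C/\sqrt n$.
\end{lemma}

\begin{proof}
By \eqref{eq:pi} and Pietsch's theorem, $|w^\top f|\le C\,\Exp|\langle f,x\rangle|$ for all $f$, where $x$ is a suitable random point of $B_X$. By approximation within the span of its support, we may assume that $x$ takes finitely many values $x_i$, with probabilities $p_i$. Apply Theorem~\ref{thm:rr} to the vectors $(p_ix_i,p_i)\in\R^{n+1}$. Then
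$$\sum_id_ip_i\le1\qquad\text{and}\qquad|w^\top f|\le C\sum_id_ip_i|\langle f,x_i\rangle|.$$
Let $Z$ contain $\lceil nd_ip_i\rceil$ copies of the column $x_i$. Then $M\le C_0n$ and $|w^\top f|\le Cn^{-1}\|Z^\top f\|_1$. We may therefore define $\Theta$ by $\Theta Z^\top f=w^\top f$ on $\ran Z^\top$ and by $\Theta=0$ on $\Ker Z$.
\end{proof}

\section{The high-probability event}

In this section $\gamma_0n\le N\le\gamma n$. We write $a\lesssim b$ if $a\le C_\gamma b$, where $C_\gamma$ depends only on $\gamma$.

\subsection{Matrices with range in the kernel or the row space}

The following lemma is a version for matrices of the low $M^*$-estimate of Milman and of Pajor and Tomczak-Jaegermann; see \cite[Chapter~5]{Pi}.

\begin{lemma}\label{lem:lowM}
Let $\mathcal K$ be a fixed bounded set of $N\times m$ matrices and let $1\le r\le n$. On $\Omega$, outside an event of probability at most $e^{-4nr}$, every $V\in\mathcal K$ with $\ran V\subset\Ker A$ or $\ran V\subset\ran A^\top$ satisfies
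$$s_r(V)\lesssim\frac{\omega(\mathcal K)}{r\sqrt n}.$$
\end{lemma}

\begin{proof}
Put $d=\lceil r/2\rceil$ and let $\delta\in(0,1)$ be small. Fix an $N\times d$ matrix $U$ with orthonormal columns and range $F$. Call $U$ bad if $\Omega$ holds and $\|U-U'\|_{\HS}\le\delta\sqrt d$ for some $U'$ with range in $\Ker A$ or in $\ran A^\top$. We claim that
\begin{equation}\label{eq:bad}
\Prob\{U\text{ is bad}\}\le(C_\gamma\delta)^{nd}.
\end{equation}
In the first case $\|AU\|_{\HS}\le2\delta\sqrt{Nd}$, and Theorem~\ref{thm:slicing} applies in dimension $nd$.

In the second case $\ran U'\subset F':=\ran(A^\top O)$ for some $n\times d$ matrix $O$ with orthonormal columns. Since $\dim F'=\dim F$,
$$\|P_{F^\perp}P_{F'}\|_{\HS}=\|P_{(F')^\perp}P_F\|_{\HS}\le\delta\sqrt d.$$
The set of such matrices $O$ has a $\delta\sqrt d$-net of size at most $(3/\delta)^{nd}$, and some $O'$ in the net satisfies $\|P_{F^\perp}A^\top O'\|_{\HS}\le4\delta\sqrt{Nd}$. For fixed $O'$ this matrix is isotropic and log-concave in dimension $(N-d)d$, and $N-d\ge\max\{2n,N/2\}$. The probability of the second case is thus at most $(3/\delta)^{nd}(C\delta)^{2nd}$. This proves \eqref{eq:bad}.

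Take a $\rho$-net of $\mathcal K$ with at most $e^{nr}$ points, where $\rho=C\omega(\mathcal K)/\sqrt{nr}$. To each net point $V'$ attach the matrix $U$ of its first $d$ left singular vectors. For sufficiently small $\delta=\delta(\gamma)$, the probability that one of these matrices is bad is at most $e^{-4nr}$.

Suppose that $V$ is as in the statement and $t:=s_r(V)>4\rho/(\delta\sqrt r)$. A nearest net point $V'$ satisfies
$$s_d(V')\ge t-s_{r-d+1}(V-V')\ge t-\rho\sqrt{2/r}\ge t/2.$$
Hence $U=V'B$ for some $B$ with $\|B\|\le2/t$. Then $\|U-VB\|_{\HS}\le2\rho/t\le\delta\sqrt d$, so $U$ is bad.
\end{proof}

\subsection{Coefficient matrices}

The next proposition is the main probabilistic estimate. Its hypothesis on the columns alone gives only $\|BP\|_{\HS}\le\sqrt M$.

\begin{proposition}\label{prop:coeff}
Let $M\le C_0n$ and let $P$ be a fixed orthogonal projection on $\R^M$. On $\Omega$, outside an event of probability at most $Ce^{-n}$, every $N\times M$ matrix $B$ with columns in $B_1^N$ and $ABP=0$ satisfies $\|BP\|_{\HS}\lesssim L^2$.
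\end{proposition}

\begin{proof}
We first describe the event. Lemma~\ref{lem:lowM} with $\mathcal K=B_1^N$ and $r=1$ gives
\begin{equation}\label{eq:kashin}
|z|\lesssim\sqrt{L/n}\,\|z\|_1,\qquad z\in\Ker A.
\end{equation}
Fix a $C\sqrt{L/n}$-net $\mathcal N\subset PB_1^M$ with at most $e^n$ points. Let $r\le n$, and let $F$ be an $M\times r$ matrix with columns in $\mathcal N$ and rows $F_i$. As $B$ ranges over the matrices with columns in $B_1^N$, the products $BF$ form a set of Gaussian width at most
$$\sqrt{2\ln(2N)}\sum_i|F_i|\lesssim\sqrt{Ln}\,\|F\|_{\HS}.$$
By Lemma~\ref{lem:lowM}, for all such $r$, $F$ and $B$,
\begin{equation}\label{eq:BF}
ABF=0\quad\Longrightarrow\quad s_{\lceil r/2\rceil}(BF)\lesssim\sqrt L\,\|F\|_{\HS}/r.
\end{equation}
The total exceptional probability is at most $e^{-4n}+\sum_{r\ge1}e^{nr}e^{-2nr}\le Ce^{-n}$.

Now let $B$ be as in the statement. Put $V=BP$ and $h=\|V\|_{\HS}$. We may assume that $h$ exceeds a large multiple of $L^{3/2}$, the multiple depending on $\gamma$. Since $\sum_{k\le M}1/k\le CL$ and $M\le C_0n$, there is $k\le n$ such that $t:=s_k(V)$ satisfies
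\begin{equation}\label{eq:scale}
t\sqrt k\ge ch/\sqrt L.
\end{equation}
Let $E$ be spanned by the first $k$ right singular vectors of $V$. Then $|Vf|\ge t|P_Ef|$ for all $f\in\R^M$. Denote the rows of $B$ by $B_j$ and set $\beta_j=\|B_j\|_1+\sqrt n\,|PB_j|/h$. We have $\sum_j\beta_j\le M+\sqrt{nN}\lesssim n$.

Let $E'\subset E$ have dimension at least $k/2$. Since $\ran V\subset\Ker A$, \eqref{eq:kashin} and \eqref{eq:scale} give
$$\sum_j|P_{E'}PB_j|=\sqrt{\pi/2}\;\Exp\|VP_{E'}G\|_1\gtrsim\sqrt{n/L}\;t\sqrt k\gtrsim\frac{\sqrt n\,h}L.$$
So some vector $f=PB_j/\beta_j$ has $|P_{E'}f|\gtrsim h/(L\sqrt n)$. This vector lies in $PB_1^M$ and has length at most $h/\sqrt n$. By the assumption on $h$, the radius of the net is small compared with $h/(L\sqrt n)$. Thus, for every such $E'$, the set
$$\mathcal U:=\{f\in\mathcal N:|f|\le2h/\sqrt n\}$$
contains a point with $|P_{E'}f|>\tau:=c_\gamma h/(L\sqrt n)$.

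It follows that Lemma~\ref{lem:select}, applied to $P_E\mathcal U$ with threshold $\tau$, selects more than $k/2$ vectors. Keep $r=\lceil k/2\rceil$ of them and take their preimages in $\mathcal U$ as the columns of $F$. Then $BF=VF$, so $ABF=0$, and $s_{\lceil r/2\rceil}(P_EF)\ge\tau/\sqrt2$. By \eqref{eq:BF},
$$t\tau\lesssim s_{\lceil r/2\rceil}(BF)\lesssim\frac{\sqrt L\,h}{\sqrt{nr}}.$$
Hence $t\sqrt k\lesssim L^{3/2}$, and \eqref{eq:scale} yields $h\lesssim L^2$.
\end{proof}

\subsection{Distance to a fixed space}

We now estimate operators in both directions. Those leaving the random space are handled in the spirit of Gluskin's argument. Those entering it require Proposition~\ref{prop:coeff}.

\begin{proposition}\label{prop:lower}
Fix an $n$-dimensional space $X$ and non-zero operators $w:\ell_2^n\to X$ and $u:X\to\ell_2^n$. With probability at least $1-Ce^{-c\sqrt n}$,
$$\BM(X,X^\mu_{N,n})\gtrsim\frac{k^2\,s_k(uw)}{L^2\sqrt n\;\lambda_X(w)\,\ell_{X^*}(u^\top)}\qquad\text{for all }1\le k\le n.$$
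\end{proposition}

\begin{proof}
Write $Y=X^\mu_{N,n}$ and normalize $\lambda_X(w)=1$. Take $Z$ and $\Theta$ from Lemma~\ref{lem:pietsch} and put $P=P_{\Ker Z}$. Let $\mathcal K$ be the set of $N\times n$ matrices with rows in $uB_X$, so that $\omega(\mathcal K)=N\ell_{X^*}(u^\top)$. We work on $\Omega$, outside the exceptional events of Proposition~\ref{prop:coeff} for $P$ and of Lemma~\ref{lem:lowM} for $\mathcal K$ and all $r\le n$.

Suppose $\|T\|_{X\to Y}\le1$. Then $TZ=AB$ for some $B$ with columns in $B_1^N$, and $ABP=TZP=0$. The rows $B_j$ of $B$ satisfy
$$\sum_j|\Theta B_j|\le\frac Cn\sum_j\|B_j\|_1+\frac C{\sqrt n}\sum_j|PB_j|\lesssim1+\|BP\|_{\HS}\lesssim L^2.$$
Since $Tw=AB\Theta^\top$, we get $\|Tw\|_{S_1}\le\|A\|\sum_j|\Theta B_j|\lesssim L^2\sqrt n$. Therefore
$$s_r(Tw)\lesssim L^2\sqrt n/r.$$

Suppose $\|S\|_{Y\to X}\le1$. Then $(uSA)^\top$ belongs to $\mathcal K$ and has range in $\ran A^\top$. Therefore
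$$s_r(uS)\le2N^{-1/2}s_r(uSA)\lesssim\ell_{X^*}(u^\top)/r.$$
For an isomorphism $T:X\to Y$ and $r=\lceil k/2\rceil$ we have $s_k(uw)\le s_r(uT^{-1})\,s_r(Tw)$. The result follows by homogeneity.
\end{proof}

\section{Deterministic estimates}

In this section $X$ and $Y$ have dimension $n$ and $0<\eps\le1$. An inner product on $X$ is \emph{admissible} if
$$B_2^n\subset B_X\subset\sqrt n\,B_2^n.$$
Both spaces are equipped with admissible inner products throughout.

\subsection{Completing a pair of operators}

The following lemma reduces the construction of an isomorphism to a count of singular values. Regularization by an element of $\mathcal C_X$ is borrowed from \cite{FNY}, where it is combined with determinant maximization. Here two operators have to be corrected at once, and we use a fixed point instead. Fixed points are also used to choose positions in \cite{Fr}.

\begin{lemma}\label{lem:complete}
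Let $K\ge1$. Suppose that $T:X\to Y$ and $S:Y\to X$ satisfy $TS=0$, $ST=0$,
$$\|T\|_{X\to Y},\ \|S\|_{Y\to X}\le K\eps^{3/2}\sqrt n\qquad\text{and}\qquad\nu_1(T)+\nu_1(S)\ge(1-K\eps)n.$$
Then $\BM(X,Y)\le CK^2\eps n$.
\end{lemma}

\begin{proof}
For $t\ge0$ let $\varphi(t)$ be the positive solution of $\varphi\cdot(t+\varphi)=1$. This function is continuous and $\varphi(t)\le\min\{1,1/t\}$. Given $(Q_X,Q_Y)\in\mathcal C_X\times\mathcal C_Y$, define
$$\sigma_X=(I+Q_X)^{1/2},\quad\sigma_Y=(I+Q_Y)^{1/2},\quad T_0=\eps^{-1}\sigma_Y^{-1}T\sigma_X,\quad S_0=\eps^{-1}\sigma_X^{-1}S\sigma_Y,$$
$$\Delta=T_0+S_0^\top,\qquad\Phi_X=\varphi\big((\Delta^\top\Delta)^{1/2}\big),\qquad\Phi_Y=\varphi\big((\Delta\Delta^\top)^{1/2}\big).$$
All these matrices depend continuously on $(Q_X,Q_Y)$. For $f\in B_{X^*}$ we have $|\sigma_Xf|^2=|f|^2+\langle Q_Xf,f\rangle\le2$. Hence $\|\sigma_X\|_{\ell_2\to X}\le\sqrt2$, and likewise for $Y$.

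Associate with $(Q_X,Q_Y)$ the set of pairs $(Q,Q')\in\mathcal C_X\times\mathcal C_Y$ that maximize
$$\tr(\sigma_X^{-1}\Phi_X^2\sigma_X^{-1}Q)+\tr(\sigma_Y^{-1}\Phi_Y^2\sigma_Y^{-1}Q').$$
This correspondence has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point, which we use from now on. Put $m=\tr\Phi_X^2=\tr\Phi_Y^2$. Then
\begin{equation}\label{eq:fixed}
\max_{x\in B_X}|\Phi_X\sigma_X^{-1}x|^2=\tr(\Phi_X^2\,\sigma_X^{-1}Q_X\sigma_X^{-1})\le m,
\end{equation}
and the same holds for $Y$.

Since $T_0S_0=0$ and $S_0T_0=0$, we have $\ran T_0^\top\perp\ran S_0$ and $\ran T_0\perp\ran S_0^\top$. The two singular value decompositions therefore extend to orthonormal bases $(e_i)$ and $(f_i)$ with
$$T_0e_i=t_if_i,\qquad S_0f_i=t_i'e_i,\qquad t_i,t_i'\ge0,\qquad t_it_i'=0.$$
In these bases $\Phi_X$ and $\Phi_Y$ are diagonal with entries $\varphi_i=\varphi(t_i+t_i')$, and $(t_i+\varphi_i)(t_i'+\varphi_i)=1$. If $Ue_i=f_i$, then $T_0+U\Phi_X$ and $S_0+U^\top\Phi_Y$ are mutually inverse. So are
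$$\eps^{-1}T+\sigma_YU\Phi_X\sigma_X^{-1}:X\to Y\qquad\text{and}\qquad\eps^{-1}S+\sigma_XU^\top\Phi_Y\sigma_Y^{-1}:Y\to X.$$
By \eqref{eq:fixed}, each of these has norm at most $K\sqrt{\eps n}+\sqrt{2m}$.

It remains to bound $m$. Since $\tr Q_Y\le n$, all but at most $\eps n$ eigenvalues of $\sigma_Y^{-1}$ are at least $\sqrt{\eps/2}$. Also $\sigma_X\succeq I$. By \eqref{eq:product},
$$\nu_{1/\sqrt{2\eps}}(T_0)\ge\nu_1(T)-\eps n,$$
and similarly for $S_0$. Hence $\varphi_i^2\le2\eps$ for all but at most $(K+2)\eps n$ indices. This gives $m\le(K+4)\eps n$.
\end{proof}

\subsection{Rotations and maps into \texorpdfstring{$\ell_1$}{ell-1}}

For a subspace $E\subset X$ put
$$a_X(E):=\frac{\ell_X(P_E)}{\sqrt n},\qquad b_X(E):=\frac{\ell_{X^*}(P_E)}n.$$
Both quantities increase with $E$, by the ideal property. They govern the cost of a rotation between subspaces, a device that was used for distance estimates in \cite{BG,BM}.

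\begin{lemma}\label{lem:rotation}
Let $E\subset X$ and $F\subset Y$ have the same dimension $p$. There is $W:X\to Y$ with kernel $E^\perp$ and range $F$ such that
$$\nu_1(W)\ge p-\eps n,\qquad\|W\|_{X\to Y}\le C\sqrt{n/\eps}\,\big(b_X(E)+a_Y(F)\big).$$
\end{lemma}

\begin{proof}
If $p\ge\eps n$, apply Theorem~\ref{thm:chevet}. Otherwise take a small multiple of any operator with this kernel and range.
\end{proof}

The Gaussian average constant provides a single map into $\ell_1^{Cn}$ which controls the Gaussian means of all subspaces, up to a small codimension. The proof uses Lewis' determinant maximization.

\begin{lemma}\label{lem:rows}
There are $u_1,\dots,u_M$ with $M\le Cn$ and $\sum_j|\langle u_j,x\rangle|\le\|x\|_X$ for all $x$, which have the following property. Every subspace $E\subset X$ contains a subspace $E_0$ with $\dim E_0\ge\dim E-\eps n$ and
$$\ell_X(P_{E_0})\le\frac{4\gap(X)}\eps\sum_j|P_Eu_j|.$$
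\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the set of finite sums $\sum_j\theta_ju_j^\top$ with $|\theta_j|\le1$ and $\sum_j|\langle u_j,x\rangle|\le\|x\|_X$ for all $x$. It is convex and symmetric, and has non-empty interior. By \eqref{eq:pi}, $\sup_{Z\in\mathcal Z}\tr(ZB)=\pi_1(B^\top)$ for every $n\times n$ matrix $B$.

Let $w$ maximize $|\det w|$ subject to $\pi_1(w^\top)\le1$. Then $\ell_X(w)\le\gap(X)$. Maximality gives $\det(I+tw^{-1}B)\le(1+t\pi_1(B^\top))^n$ for $t>0$, so $\tr(w^{-1}B)\le n\pi_1(B^\top)$ for every $B$. Hence $w^{-1}/n$ lies in the closure of $\mathcal Z$, and $w^{-1}/(2n)$ is an element $\sum_j\theta_ju_j^\top$ of $\mathcal Z$. For every subspace $E$ it follows that
$$\|w^{-1}P_E\|_{S_1}\le2n\sum_j|P_Eu_j|.$$

Replace the $u_j$ by the non-zero vectors $d_ju_j$ from Theorem~\ref{thm:rr}. Averaging that theorem over $x=P_EG$ shows that the last inequality persists with $4n$ in place of $2n$. Thus at most $\eps n$ singular values of $w^{-1}|_E$ exceed $4\eps^{-1}\sum_j|P_Eu_j|$. Let $E_0$ be spanned by the remaining right singular vectors, and use $\ell_X(P_{E_0})\le\ell_X(w)\|w^{-1}P_{E_0}\|$.
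\end{proof}

\subsection{Construction of the pair}

We call an orthogonal decomposition $X=X_+\oplus X_-$ a \emph{splitting} if
\begin{equation}\label{eq:split}
b_X(X_+),\ a_X(X_-)\le Cn^{-1/4}\sqrt L,
\end{equation}
with $C$ as in Theorem~\ref{thm:ell}. That theorem and the ideal property provide splittings as follows. Take an orthonormal eigenbasis of $v$. Put the vectors with eigenvalue above $n^{-1/4}$ into $X_-$ and those with eigenvalue below $n^{-1/4}$ into $X_+$. Vectors with eigenvalue exactly $n^{-1/4}$ may go into either part.

\begin{proposition}\label{prop:pair}
Let $n^{-1/24}\le\eps\le1$ and let $X$ and $Y$ have splittings. Assume one of the following.
\begin{itemize}
\item[{\rm(i)}] $\dim X_+=\dim Y_-$.
\item[{\rm(ii)}] $\dim X_+\ge\dim Y_-$, $\gap(X)\le\eps^8\sqrt n$, and $\sqrt n\,B_2^n$ is the ellipsoid of minimal volume containing $B_Y$.
\end{itemize}
Then $\BM(X,Y)\le C\eps n$.
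\end{proposition}

\begin{proof}
Since $\eps^{11/2}\ge n^{-11/48}$, the quantities in \eqref{eq:split} are at most $C\eps^{11/2}$ for both spaces. In case (i), Lemma~\ref{lem:rotation} gives $T$ from $X_+$ onto $Y_-$ and $S$ from $Y_+$ onto $X_-$, both of norm at most $C\eps^5\sqrt n$. Lemma~\ref{lem:complete} applies to them.

Assume (ii), and put $p=\dim Y_-$ and $\tau=\eps^{-5}/n$. We build $T$ as a product of two operators.

\smallskip\noindent\emph{Step 1: the kernel of $T$.}
Apply Lemma~\ref{lem:select} with threshold $\tau$ to the vectors of Lemma~\ref{lem:rows}. Renumber so that $u_1,\dots,u_m$ are selected, and put $H_j=\{u_1,\dots,u_j\}^\perp$ for $0\le j\le m$. Then
\begin{equation}\label{eq:smallrows}
|P_{H_m}u_j|\le\tau,\qquad j\le M.
\end{equation}
Let $p_j=\nu_{\eps^2}(P_{X_+}|_{H_j})$. We have $p_0\ge p$ and $p_{j+1}\ge p_j-1$. Let $r$ be the largest $j\le m$ with $p_j\ge p$. Then $r+p\le n$, and either $r=m$ or $p_r=p$.

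Write $H_r=E'\oplus E$ orthogonally, where $E'$ is spanned by the first $p$ right singular vectors of $P_{X_+}|_{H_r}$. We claim that $E$ has a subspace $E_0$ with
\begin{equation}\label{eq:E0}
\dim E_0\ge n-r-p-\eps n,\qquad a_X(E_0)\le C\eps^2.
\end{equation}
If $r=m$, then Lemma~\ref{lem:rows} and \eqref{eq:smallrows} give $\ell_X(P_{E_0})\le C\eps^7\sqrt n\cdot n\tau=C\eps^2\sqrt n$. If $p_r=p$, then $\|P_{X_+}P_E\|\le\eps^2$. In this case $\ell_X(P_E)\le\ell_X(P_{X_-})+\eps^2\sqrt n$, and we take $E_0=E$.

\smallskip\noindent\emph{Step 2: the first factor.}
Let $H=P_{X_+}E'$, a $p$-dimensional subspace of $X_+$. By the choice of $E'$, we have $H\perp E$ and $|P_Hx'|\ge\eps^2|x'|$ for $x'\in E'$. Put $Jx=(\langle u_j,x\rangle)_{j\le r}$ and define
$$\Psi:X\to\R^r\oplus H,\qquad\Psi x=\big(\tau^{-1}\eps^{-1/2}Jx,\ P_Hx\big).$$
This map has kernel $E$ and is therefore onto.

By Lemma~\ref{lem:select}, $|Jx|\ge\tau\sqrt\eps\,|x|$ on a subspace of $H_r^\perp$ of dimension at least $r-\eps n$. Take $x$ in this subspace and $x'\in E'$. Then $|x|\le|\Psi(x+x')|$ and $\eps^2|x'|\le|\Psi(x+x')|+|x|$. Hence
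\begin{equation}\label{eq:Psi}
\nu_{\eps^2/3}(\Psi)\ge r+p-\eps n.
\end{equation}

\smallskip\noindent\emph{Step 3: the second factor.}
Apply Lemma~\ref{lem:select} to $P_{Y_+}B_Y$ with threshold $\sqrt{\eps n}$. Let $F'$ be the orthogonal complement in $Y_+$ of the selected vectors. Then $|P_{F'}y|^2\le\eps n$ on $B_Y$. John's decomposition of the identity gives $I\in\mathcal C_Y$, so $\dim F'=\tr P_{F'}\le\eps n$.

Since $r\le n-p=\dim Y_+$, we can choose $y_1,\dots,y_r\in B_Y$ whose projections onto $Y_+$ are linearly independent, with all but at most $\eps n$ of these projections among the selected vectors. Let $V$ have columns $y_j$. Lemma~\ref{lem:select} gives $\nu_{\eps\sqrt n}(P_{Y_+}V)\ge r-2\eps n$. Since $\|V\|_{\HS}\le n$, at most $\eps n$ singular values of $V$ exceed $\sqrt{n/\eps}$. Thus, on a subspace of $\R^r$ of codimension at most $3\eps n$,
\begin{equation}\label{eq:V}
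|P_{Y_+}Vz|\ge\eps\sqrt n\,|z|\qquad\text{and}\qquad|Vz|\le\sqrt{n/\eps}\,|z|.
\end{equation}

Lemma~\ref{lem:rotation} gives $W$ with kernel $H^\perp$, range $Y_-$ and $\|W\|_{X\to Y}\le C\eps^5\sqrt n$. Moreover $|Wh|\ge|h|$ on a subspace of $H$ of codimension at most $\eps n$. Define
$$\Xi:\R^r\oplus H\to Y,\qquad\Xi(z,h)=\sqrt{\eps/n}\,Vz+Wh.$$
This map is injective and its range contains $Y_-$. For $z$ and $h$ in the two subspaces just described, \eqref{eq:V} gives $\eps^{3/2}|z|\le|\Xi(z,h)|$ and $|h|\le|\Xi(z,h)|+|z|$. Hence
\begin{equation}\label{eq:Xi}
\nu_{\eps^{3/2}/3}(\Xi)\ge r+p-4\eps n.
\end{equation}

\smallskip\noindent\emph{Step 4: the two operators.}
Set
$$T:=9\eps^{-7/2}\,\Xi\Psi=9\eps^{-7/2}\big(\eps^5\sqrt n\,VJ+W\big).$$
Both $J:X\to\ell_1^r$ and $V:\ell_1^r\to Y$ are contractions, so $\|T\|_{X\to Y}\le C\eps^{3/2}\sqrt n$. By \eqref{eq:product}, \eqref{eq:Psi} and \eqref{eq:Xi}, we have $\nu_1(T)\ge r+p-5\eps n$.

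The kernel of $T$ is $E$, and $(\ran T)^\perp$ is a subspace of $Y_+$ of the same dimension as $E$. Choose $F_0\subset(\ran T)^\perp$ with $\dim F_0=\dim E_0$. Lemma~\ref{lem:rotation} and \eqref{eq:E0} give $S:Y\to X$ with kernel $F_0^\perp$ and range $E_0$ such that
$$\|S\|_{Y\to X}\le C\eps^{3/2}\sqrt n,\qquad\nu_1(S)\ge n-r-p-2\eps n.$$
By construction $TS=0$ and $ST=0$. Lemma~\ref{lem:complete} finishes the proof.
\end{proof}

\section{Proofs of the main theorems}

Proposition~\ref{prop:pair} requires an inequality between dimensions in a particular position of $Y$. We move between the two John positions until the proposition applies to $X,Y$ or to their duals.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Put $\eps=\kappa(X)^{1/12}$. Then $n^{-1/24}\le\eps\le1$, and both $\gap(X)$ and $\gap(X^*)$ are at most $\eps^8\sqrt n$. Fix an admissible inner product and a splitting of $X$, and let $q=\dim X_+$.

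Let $Y$ be any $n$-dimensional space. Let $|\cdot|_0$ be the Euclidean norm whose ball of radius $\sqrt n$ is the minimal volume ellipsoid containing $B_Y$. Let $|\cdot|_1$ be the one whose unit ball is the maximal volume ellipsoid inside $B_Y$. Both are admissible by John's theorem. Hence so are the norms given by
$$|y|_\theta^2=(1-\theta)|y|_0^2+\theta|y|_1^2,\qquad0\le\theta\le1.$$

Fix an ellipsoid in $Y$ as in Theorem~\ref{thm:ell}. The lengths of its semi-axes with respect to $|\cdot|_\theta$ depend continuously on $\theta$. Let $I_0$ be the set of $\theta$ for which at most $q$ of them exceed $n^{-1/4}$. Let $I_1$ be the set of $\theta$ for which at least $q$ of them are at least $n^{-1/4}$. These closed sets cover $[0,1]$. By connectedness, one of three cases occurs.

If $I_0\cap I_1\ne\varnothing$, then $Y$ has a splitting with $\dim Y_-=q$, and Proposition~\ref{prop:pair}(i) applies.

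If $0\in I_0$, then Proposition~\ref{prop:pair}(ii) applies with the norm $|\cdot|_0$.

If $1\in I_1$, use $|\cdot|_1$ and a splitting with $\dim Y_-\ge q$. Give $X^*$ and $Y^*$ the dual Euclidean norms multiplied by $\sqrt n$. These are admissible, and the ball of radius $\sqrt n$ is the minimal volume ellipsoid containing $B_{Y^*}$. With this normalization $a_{X^*}=b_X$ and $b_{X^*}=a_X$, and likewise for $Y$. So $(X^*)_\pm:=X_\mp$ and $(Y^*)_\pm:=Y_\mp$ are splittings, and $\dim(X^*)_+=n-q\ge\dim(Y^*)_-$. Proposition~\ref{prop:pair}(ii) applies to $X^*$ and $Y^*$.

Since $\BM(X,Y)=\BM(X^*,Y^*)$, in each case $\BM(X,Y)\le C\eps n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:witness} and of the lower bound in Theorem~\ref{thm:main}]
Choose $w$ with $\lambda_X(w)=1$ and $\ell_X(w)=g:=\gap(X)$. By \eqref{eq:pi}, $\|w\|_{\ell_2\to X}\le2$. Take $v$ from Theorem~\ref{thm:ell} and put $k=\lfloor g^2/16\rfloor+1\le n$. Let $Q$ be the orthogonal projection onto the first $k-1$ right singular vectors of $v^{-1}w$. Then
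$$g\le\ell_X(wQ)+\ell_X(w(I-Q))\le2\sqrt{k-1}+\ell_X(v)\,s_k(v^{-1}w).$$
Hence $s_k(v^{-1}w)\ge cg/\sqrt L$. Proposition~\ref{prop:lower} with $u=v^{-1}$ gives, with the required probability,
$$\BM(X,X^\mu_{N,n})\ge\frac{c_\gamma\,g^5}{L^3n^{3/2}}.$$
This is the first inequality of Theorem~\ref{thm:witness}. Applying it to $X^*$ as well, we obtain for $Y=X^\mu_{N,n}$
$$\max\{\BM(X,Y),\BM(X,Y^*)\}\ge c_\gamma\,n\,\kappa(X)^5/L^3.$$
The upper bound already proved gives $\kappa(X)\ge c(R(X)/n)^{12}$, and the second inequality follows. Taking $N=\lceil\gamma_0\rceil n$ proves the lower bound in Theorem~\ref{thm:main} for large $n$. For bounded $n$ it follows by decreasing $c$.
\end{proof}

Next we turn to Theorem~\ref{thm:infinite}. That lattices of finite cotype have the Gaussian average property is known \cite{CN}, and we recall the argument. The map used below for the trace class is a form of the ``pretty good measurement'' of \cite{HW}.

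\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
The lower bound in Theorem~\ref{thm:main} shows that (a) implies (b).

Assume (b). By Gluskin's theorem and Theorem~\ref{thm:main}, in each dimension $k$ some space has Gaussian average constant at least $c\sqrt k$. A space without finite cotype contains $2$-isomorphic copies of all finite-dimensional spaces \cite{MP}. So ${\bf X}$ has some cotype $q<\infty$.

Let $E\subset{\bf X}$ have dimension $k$. By duality and Pisier's bound $C\ln(ek)$ on the $K$-convexity constant \cite{Pi,TJ}, all $z_1,\dots,z_M\in B_{E^*}$ satisfy
$$\Exp\Big\|\sum_iG_iz_i\Big\|_{E^*}\le C_{\bf X}\ln(ek)\,M^{1-1/q}.$$
If $\lambda_{E^*}(w)\le1$, Lemma~\ref{lem:pietsch} gives $\ell_{E^*}(w)\le Ck^{-1/2}\ell_{E^*}(Z)$. Consequently
$$\gap(E^*)\le C_{\bf X}\,k^{1/2-1/q}\ln(ek).$$
Together with (b) and Theorem~\ref{thm:main}, this proves (a).

Let $E$ be a finite-dimensional subspace of a Banach lattice and let $w:\ell_2^k\to E$. Put $y=(\sum_i(we_i)^2)^{1/2}$, and choose a positive functional $f$ of norm one with $f(y)=\|y\|$. The seminorm $x\mapsto f(x\vee(-x))$ is induced by a contraction into an $L_1$-space. Finite-dimensional subspaces of $L_1$ embed almost isometrically into the spaces $\ell_1^M$, so
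\begin{equation}\label{eq:square}
\lambda_E(w)\ge\sqrt{2/\pi}\,\|y\|.
\end{equation}
A lattice of finite cotype is $q$-concave for some finite $q$. Maurey's Khintchine inequality then gives $\ell_E(w)\le C_{\bf X}\|y\|$; see \cite[Sections~1.d and~1.f]{LT}. Thus (b) holds with $\beta=1/2$, and $D_{\bf X}(k)\le Kk^{1-\alpha}$. Without finite cotype, $D_{\bf X}(k)=\Theta(k)$ by \cite{MP,Gl}.

Finally let $E\subset S_1$ have dimension $k$. After a small perturbation and the isometry $x\mapsto\frac12\left(\begin{smallmatrix}0&x\\x^\top&0\end{smallmatrix}\right)$, we may assume that $E$ consists of finite symmetric matrices. Let $\lambda_E(w)\le1$. In Lemma~\ref{lem:pietsch}, the Euclidean lengths of the columns of $\Theta$ sum to at most $\sqrt M\|\Theta\|_{\HS}\le C\sqrt k$. After rescaling,
$$wG=\sum_i\langle\theta_i,G\rangle x_i,\qquad|\theta_i|=1,\qquad x_i\in E,\qquad\sum_i\|x_i\|_{S_1}\le C\sqrt k.$$
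Choose a positive definite $\rho\succeq\sum_i(x_i^2)^{1/2}$ with $\tr\rho\le C\sqrt k$, and put $[x,y]=\tr(x\rho^{-1/2}y\rho^{-1/2})$. For every choice of signs $-\rho\preceq\sum_i\pm x_i\preceq\rho$. Hence $Jx=([x,x_i])_i$ is a contraction from $E$ into $\ell_1$. H\"older's inequality gives $\|x\|_{S_1}^2\le\tr\rho\cdot[x,x]$. Therefore
$$\ell_E(w)^2\le\tr\rho\sum_i\Exp\,\langle\theta_i,G\rangle[wG,x_i]\le\sqrt{\pi/2}\,\tr\rho\cdot\Exp\|JwG\|_1\le C\sqrt k.$$
So $\gap(E)\le Ck^{1/4}$, and (b) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
(a) Here the vector $y$ in \eqref{eq:square} lists the standard deviations of the coordinates of $wG$. Hence
$$\ell_X(w)\le\|y\|_X\;\Exp\max_{i:\,y_i>0}\frac{|(wG)_i|}{y_i}\le C\sqrt L\,\lambda_X(w).$$
The same holds in $X^*$. Theorem~\ref{thm:main} gives $R(X)\le Cn^{23/24}L^{1/24}\le Cn^{24/25}$.

(b) We follow the determinant method of \cite{FNY}. By Theorem~\ref{thm:rr} and a change of coordinates we may assume, at the cost of a factor $2$, that
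$$\|x\|_X=\sum_{j\le M}|\langle u_j,x\rangle|,\qquad\sum_ju_ju_j^\top=I,\qquad M\le Cn.$$
Then $\|x\|_X\le\sqrt M\,|x|$ and $B_X\subset\conv\{\pm u_j\}$.

Given $Y$, put $\beta=M^{1/3}$. Maximize $\det(TT^\top+\beta Q)$ over $Q\in\mathcal C_Y$ and $T=\sum_jy_ju_j^\top$ with $y_j\in B_Y$. Choose coordinates on $Y$ in which the maximizer has $TT^\top+\beta Q=I$. Let $\rho=\max_{y\in B_Y}|y|$ and $D=I-T^\top T$. Optimality in $Q$ gives $\tr Q=\rho^2$, so $\tr D=\beta\rho^2$.

Replacing $y_j$ by $y_j+z$ changes the determinant to
$$(1+\langle z,Tu_j\rangle)^2+|z|^2\langle Du_j,u_j\rangle.$$
By the symmetry of $B_Y$, some permitted $z$ has $|z|\ge\rho$. Hence $\langle Du_j,u_j\rangle\le\rho^{-2}$. Summing over $j$ gives $\rho\le(M/\beta)^{1/4}=M^{1/6}$. Convexity gives $\langle Dx,x\rangle\le\rho^{-2}$ on $B_X$.

Write $T=(I-\beta Q)^{1/2}U$ with $U$ orthogonal. Then $D=\beta U^\top QU$ and
$$U-T=\beta Q^{1/2}\big(I+(I-\beta Q)^{1/2}\big)^{-1}Q^{1/2}U.$$
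Since $T:X\to Y$ and $Q^{1/2}:\ell_2^n\to Y$ are contractions, $\|U\|_{X\to Y}\le1+\sqrt\beta/\rho$. Also $\|U^{-1}\|_{Y\to X}\le\sqrt M\rho$. Thus $\BM(X,Y)\le\sqrt M(\rho+\sqrt\beta)\le2M^{2/3}$.

(c) By duality we may assume $p\le2$. Let $X=S_p^m$ and $n=m^2$, and use the Hilbert--Schmidt inner product. The upper bound is $R(X)\le\sqrt n\,\BM(X,\ell_2^n)\le m^{1/2+1/p}$.

For independent standard Gaussian vectors $G,G'$ in $\R^m$ and any matrix $f$, we have $\Exp|\langle f,G'G^\top\rangle|\ge c\|f\|_{\HS}$. Also $\Exp\|G'G^\top\|_X\le m$. Hence $\lambda_X(I)\le Cm$ by \eqref{eq:pi}. The expected operator norm of an $m\times m$ Gaussian matrix is at most $2\sqrt m$, so $\ell_{X^*}(I)\le2m^{3/2-1/p}$. Proposition~\ref{prop:lower} with $u=w=I$, $k=n$ and $N=\lceil\gamma_0\rceil n$ gives $R(X)\ge c\,m^{1/2+1/p}/L^2$ for large $m$. Decreasing $c$ covers the remaining values.
\end{proof}

\footnotesize
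\noindent{\bf Keywords:} Banach--Mazur radius; Gluskin spaces; Gaussian average property; random polytopes; Banach lattices.

\noindent{\bf 2020 MSC:} Primary 46B06; Secondary 46B07, 46B09, 52A23.

\end{document}
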